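# Nonseparable uniformly convex spaces with no equivalent norm whose duality mapping is weakly sequentially continuous at zero, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several strong convergence theorems for forward-backward methods assume that the duality mapping is weakly sequentially continuous at zero. We show that this hypothesis cannot always be reached by renorming. For every $c>1$ we construct a uniformly convex, 2-uniformly smooth Banach lattice of density $\aleph_1$, with smoothness constant at most $c$, on which no equivalent norm satisfies the hypothesis, or even the non-strict Opial condition. If $1<p<\infty$, $\mu$ is finite and $L_p(\mu)$ has density at least $\aleph_\omega$, we prove that no equivalent norm has a better constant in Opial's inequality than the usual norm. On $L_p[0,1]$, $2<p<\infty$, we exhibit a contraction and an inverse strongly accretive operator which fail to be nonexpansive and accretive, respectively, in every equivalent norm satisfying the hypothesis.

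*2020 Mathematics Subject Classification.* 46B03; 46B20; 46B26; 47H06; 47H09.

*Key words and phrases.* Duality mapping; Opial condition; renorming; accretive operator; Meir-Keeler contraction.

## 1. Introduction

Throughout, Banach spaces are real, and $\rightharpoonup$ denotes weak convergence. For a smooth space $E$, let $j(x)$ be the derivative of $\frac12\|\cdot\|^2$ at $x$, so that $j$ is the normalized duality mapping. We are concerned with two conditions:

**(S$_c$)** $\ \|x+h\|^2\le\|x\|^2+2\langle h,j(x)\rangle+c\|h\|^2$ for all $x,h\in E$;

**(W)** $\ j(x_n)\to0$ weak$^*$ whenever $x_n\rightharpoonup0$.

The first is 2-uniform smoothness with constant $c$. The second is weak sequential continuity of $j$ at zero. For a nonsmooth norm, (W) will mean that some selection of the duality mapping has this property.

Let $\nu$ be an equivalent norm on $E$. Its *distortion* is $D(\nu)=b/a$, where $a,b$ are the best constants in $a\|x\|\le\nu(x)\le b\|x\|$. We write $\Lambda(\nu)$ for the least $\Lambda\ge1$ such that

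$$\limsup_n\nu(x_n)\le\Lambda\limsup_n\nu(x_n+x)\qquad\text{whenever }x\in E,\ x_n\rightharpoonup0.\tag{1}$$

Always $\Lambda(\nu)\le2$. The equality $\Lambda(\nu)=1$ is the *non-strict Opial condition*. It follows from Opial's condition [11], and also from (W).

Wei and Duan [18] used (W) to approximate common zeros of sums $A_i+B_i$, with $A_i$ m-accretive and $B_i$ inverse strongly accretive. In 2019, Okeke, Ogbuisi and Mewomo [10] studied the scheme

$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)\Big[a_0x_n+\sum_{i=1}^Na_i(I+r_{n,i}A_i)^{-1}(I-r_{n,i}B_i)x_n\Big],\\ x_{n+1}=\alpha_n\eta f(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_nM)y_n,\end{cases}\tag{2}$$

where $f$ is a Meir-Keeler contraction and $M$ is a strongly positive operator. They work in a uniformly convex space satisfying (W) and (S$_c$) for some $c>1$; the latter is their standing assumption $\beta^*(t)\le ct$. They count the use of (W), in place of full weak sequential continuity, among their improvements. Their application is set in $L_p$, $p\ge2$, with the continuity hypothesis retained.

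The usual norm of $L_p[0,1]$ fails Opial's condition when $p\ne2$ [11]. However, the scheme (2), the solution set and strong convergence do not change under an equivalent renorming. One may therefore try to extend such a theorem by finding a better norm in which the operators keep their properties. This is plausible, since van Dulst [17] proved that every separable Banach space has an equivalent norm with Opial's condition. His theorem fails for $\ell_\infty$, every renorming of which contains almost isometric copies of $\ell_\infty$ [12]. We know of no earlier counterexample among uniformly convex spaces.

Motivated by these works, we show that the extension by renorming fails in two ways.

- A suitable norm may not exist. This happens in a uniformly convex space of density $\aleph_1$ satisfying (S$_c$), however close $c>1$ is to the Hilbert value $1$ (Theorem 3.4). It also happens in $L_p(\mu)$, for $1<p<\infty$, $p\ne2$, $\mu$ finite and density at least $\aleph_\omega$. There we find the exact minimum of $\Lambda(\nu)$ (Theorem 3.5).
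- On the separable space $L_p$, $p>2$, of the application in [10], norms with $\Lambda(\nu)=1$ exist. But there are admissible operators $f$ and $B$ that lose their properties in all of them (Theorem 4.2).

Remark 3.1 discusses sharpness and related work.

## 2. Preliminaries

For a set $\Gamma$ and a Banach space $Y$, put $L_p^\Gamma(Y)=L_p([0,1]^\Gamma;Y)$, with the product measure, and $L_p^\Gamma=L_p^\Gamma(\mathbb R)$. If $\Gamma$ is infinite and $Y\ne\{0\}$ is separable, this space has density $|\Gamma|$.

Let $K$ be finite. A *step function* on $[0,1]^K$ is a function constant on the dyadic cubes of some fixed size. For $S\subseteq K$, the operator $\mathbb E_S$ integrates out the variables outside $S$. These operators commute and preserve step functions. For an injection $\varphi:K\to\Gamma$, put
$$h^\varphi(\omega)=h\big((\omega_{\varphi(i)})_{i\in K}\big).$$
The map $h\mapsto h^\varphi$ is an isometry of $L_p^K(Y)$ into $L_p^\Gamma(Y)$. Finally, $r$ is the function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1]$.

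**Lemma 2.1** (cf. [5]). *If a norm $\nu$ satisfies (W), then $\Lambda(\nu)=1$. The same holds if $j$ is replaced in (W) by $j_q(x)=\nu(x)^{q-2}j(x)$, where $q>1$.*

*Proof.* Use the subgradient inequality $\nu(x_n+x)^q\ge\nu(x_n)^q+q\langle x,j_q(x_n)\rangle$. □

**Theorem 2.2** (Franchetti [4]; Shargorodsky and Sharia [16, Theorem 2.1]). *Let $1<p<\infty$. The norm of $Rg=g-\int_0^1g$ on $L_p[0,1]$ is*
$$C_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{\frac1p}\big(\alpha^{\frac1{p-1}}+(1-\alpha)^{\frac1{p-1}}\big)^{1-\frac1p}.$$
*Every conditional expectation $P$ on a probability space satisfies $\|I-P\|_{L_p\to L_p}\le C_p$.*

Clearly $C_p\le2$. The equality case of Hölder's inequality shows that $C_p>1$ for $p\ne2$.

**Theorem 2.3** (a consequence of Maharam's theorem [8]). *If $\mu$ is finite, $1<p<\infty$, and $L_p(\mu)$ has density at least $\aleph_\omega$, then $L_p(\mu)$ contains an isometric copy of $L_p^{\omega_n}$ for every finite $n$.*

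Below, expectations involving $\varepsilon_i$ or $\gamma_i$ refer to independent random signs or independent standard Gaussian variables, respectively.

**Theorem 2.4.** (i) (Kwapień [7]) *A Banach space of type 2 and cotype 2 is isomorphic to a Hilbert space.*

(ii) (Maurey and Pisier [9]) *Suppose that $\sum\|y_i\|^2\le C\,\mathbb E\|\sum\gamma_iy_i\|^2$ for all finite families in $Y$. Then $Y$ has cotype 2, and $\mathbb E\|\sum\gamma_iy_i\|^2$ and $\mathbb E\|\sum\varepsilon_iy_i\|^2$ are equivalent, with constants depending only on $Y$.*

For $2\le q<\infty$, let $\mathcal L_q$ be the class of Banach function lattices in which

$$\Big(\sum\|x_i\|^q\Big)^{1/q}\le\Big\|\Big(\sum|x_i|^q\Big)^{1/q}\Big\|,\qquad\Big\|\Big(\sum|x_i|^2\Big)^{1/2}\Big\|\le\Big(\sum\|x_i\|^2\Big)^{1/2}\tag{3}$$

for all finite families. It contains $\mathbb R$. By Minkowski's inequality, it is closed under $\ell_s$-sums and under $X\mapsto L_s(X)$ when $2\le s\le q$. The next lemma is standard; we give the proof because the constant matters.

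**Lemma 2.5.** *Every $X\in\mathcal L_q$ is uniformly convex and uniformly smooth, satisfies (S$_{q-1}$), and has cotype $q$.*

*Proof.* For unit vectors $x,y$, (3) gives
$$(\|x+y\|^q+\|x-y\|^q)^{1/q}\le\|(2x^2+2y^2)^{1/2}\|\le2,$$
so $X$ is uniformly convex. Bonami's inequality [1] states that, for real $s,t$,
$$\big(\tfrac12|s+t|^q+\tfrac12|s-t|^q\big)^{1/q}\le\big(s^2+(q-1)t^2\big)^{1/2}.$$
Together with (3), it yields
$$\tfrac12\|x+h\|^2+\tfrac12\|x-h\|^2\le\big(\tfrac12\|x+h\|^q+\tfrac12\|x-h\|^q\big)^{2/q}\le\|x\|^2+(q-1)\|h\|^2.$$
Hence $X$ is uniformly smooth, and $t\mapsto(q-1)t^2\|h\|^2-\|x+th\|^2$ is convex. Comparing its value at $1$ with its tangent at $0$ gives (S$_{q-1}$). Finally, by (3) and Khintchine's inequality,
$$\Big(\sum\|x_i\|^q\Big)^{1/q}\le\Big\|\Big(\sum x_i^2\Big)^{1/2}\Big\|\le\sqrt2\,\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|.\qquad\square$$

## 3. Main result

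A *set mapping* on $\Gamma$ assigns a finite set $\Phi(A)\subseteq\Gamma$ to each finite set $A\subseteq\Gamma$. We say that a family $S_1,\dots,S_m$ of subsets of a finite set $K$ is *realizable in* $\Gamma$ if, for every set mapping $\Phi$, there is an injection $\varphi:K\to\Gamma$ with

$$\varphi(K\setminus S_i)\cap\Phi(\varphi(S_i))=\emptyset,\qquad i=1,\dots,m.\tag{4}$$

The first lemma allows us to use (1) several times in succession while paying for the distortion only once.

**Lemma 3.1.** *Let $1<p<\infty$, and let $\nu$ be an equivalent norm on $L_p^\Gamma(Y)$. If $S_1,\dots,S_m\subseteq K$ is realizable in $\Gamma$, then*
$$\Big\|\prod_{i=1}^m(I-\mathbb E_{S_i})h\Big\|\le D(\nu)\Lambda(\nu)^m\|h\|\qquad\text{for all }h\in L_p^K(Y).$$

*Proof.* By density we may assume that $h$ is a step function. Put $h_0=h$, $h_i=(I-\mathbb E_{S_i})h_{i-1}$ and $\Lambda=\Lambda(\nu)$, and fix $\delta>0$. Call an injection $\varphi:K\to\Gamma$ *$i$-bad* if
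$$\nu(h_i^\varphi)>\Lambda\,\nu(h_{i-1}^\varphi)+\delta.$$

Fix $i$ and an injection $\sigma:S_i\to\Gamma$. We claim that some finite set $\Phi_{i,\sigma}$ meets $\varphi(K\setminus S_i)$ for every $i$-bad extension $\varphi$ of $\sigma$. If $S_i=K$, then $h_i=0$ and there are no bad extensions, so assume $S_i\neq K$.

If the claim fails, we can choose recursively $i$-bad extensions $\varphi_1,\varphi_2,\dots$ of $\sigma$ for which the sets $\varphi_n(K\setminus S_i)$ are pairwise disjoint. The vector $x=(\mathbb E_{S_i}h_{i-1})^{\varphi_n}$ does not depend on $n$. With $x_n=h_i^{\varphi_n}$, we have

$$\nu(x_n)>\Lambda\,\nu(x_n+x)+\delta\qquad\text{for all }n.\tag{5}$$

The function $h_i$ is a finite sum of products $uv$. Here $u$ is a $Y$-valued step function of the variables in $S_i$, and $v$ is a scalar step function of the other variables with mean zero. The functions $v^{\varphi_n}$ are independent and centred, hence orthogonal. They are also uniformly bounded, so they tend weakly to zero in $L_p^\Gamma$. Multiplication by the fixed bounded function $u^\sigma$ maps $L_p^\Gamma$ continuously into $L_p^\Gamma(Y)$. Thus $x_n\rightharpoonup0$, and (5) contradicts (1). This proves the claim.

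Let $\Phi(A)$ be the union of the finitely many sets $\Phi_{i,\sigma}$ with $\sigma(S_i)=A$. An injection $\varphi$ satisfying (4) is $i$-bad for no $i$. With $a,b$ as in the definition of $D(\nu)$, we obtain
$$a\|h_m\|\le\nu(h_m^\varphi)\le\Lambda^m\nu(h^\varphi)+m\Lambda^m\delta\le\Lambda^mb\|h\|+m\Lambda^m\delta.$$
Now let $\delta\to0$. □

Part (i) of the next lemma is Kuratowski's free set theorem [6].

**Lemma 3.2.** (i) *If $|\Gamma|\ge\aleph_n$ and $K=\{0,\dots,n\}$, then the family of the sets $K\setminus\{i\}$, $i\in K$, is realizable in $\Gamma$.*

(ii) *Let $|\Gamma|\ge\aleph_1$, and let $K$ be the disjoint union of finite linearly ordered sets $K'$ and $K''$. Then the family of all unions of an initial segment of $K'$ and an initial segment of $K''$ is realizable in $\Gamma$.*

*Proof.* Fix a set mapping $\Phi$.

(i) Take disjoint sets $\Gamma_0,\dots,\Gamma_n\subseteq\Gamma$ with $|\Gamma_i|=\aleph_i$. For $i=n,n-1,\dots,0$ in turn, choose $\varphi(i)\in\Gamma_i$ outside all the sets
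$$\Phi\big(A\cup\{\varphi(i+1),\dots,\varphi(n)\}\big),\qquad A\subseteq\Gamma_0\cup\dots\cup\Gamma_{i-1}\text{ finite}.$$
Fewer than $\aleph_i$ points are excluded, so the choice is possible, and (4) holds.

(ii) Take disjoint sets $\Gamma_0,\Gamma_1\subseteq\Gamma$ of cardinalities $\aleph_0$ and $\aleph_1$. First choose distinct points $b_1,\dots,b_{|K''|}\in\Gamma_1$ such that
$$b_l\notin\Phi(A\cup\{b_1,\dots,b_k\})\qquad\text{for all finite }A\subseteq\Gamma_0\text{ and }0\le k<l.$$
Each step excludes countably many points. Then choose distinct points $a_1,\dots,a_{|K'|}\in\Gamma_0$ such that
$$a_l\notin\Phi(\{a_1,\dots,a_i\}\cup\{b_1,\dots,b_k\})\qquad\text{for }0\le i<l\text{ and }0\le k\le|K''|.$$
Each step excludes finitely many points. The injection that maps $K'$ onto the $a_l$ and $K''$ onto the $b_l$, in order, satisfies (4). □

We shall apply (ii) to lattices in which Stein's martingale inequality has a large constant. The following is an explicit version of Qiu's iterated $L_p(L_q)$ construction [13]. On $[0,1]^m$ we abbreviate $\mathbb E_{\{1,\dots,k\}}$ to $\mathbb E_k$.

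**Lemma 3.3.** *For $2<p<\infty$ there is $\rho>1$ with the following property. Let $n\ge0$ and $m=2^n-1$. There are a finite-dimensional lattice $Z_n$, belonging to $\mathcal L_q$ for all $q\ge p$, and step functions $f_0,\dots,f_m:[0,1]^m\to Z_n$, such that*

$$\Big\|\sum_{k=0}^m\varepsilon_kf_k(s)\Big\|=1,\qquad\Big\|\sum_{k=0}^m\varepsilon_k(\mathbb E_kf_k)(s)\Big\|=\rho^n\tag{6}$$

*for all signs $\varepsilon_k$ and almost all $s$.*

*Proof.* Let $\psi(\tau)=(1+\tau)^p+((1-\tau)^2+1)^{p/2}$. Since $\psi'(0)=p(1-2^{p/2-1})<0$, we can fix $\tau\in(0,1)$ with $\psi(\tau)<\psi(0)$. Put
$$\xi=\psi(\tau)^{-1/p},\qquad\rho=\xi\,\psi(0)^{1/p}>1.$$

Start with $Z_0=\mathbb R$ and $f_0=1$. Given $Z_n$ and $f_0,\dots,f_m$, let $Z_{n+1}=Z_n^4$ with the norm
$$\|(z_1,z_2,z_3,z_4)\|=\Big((\|z_1\|^2+\|z_2\|^2)^{p/2}+(\|z_3\|^2+\|z_4\|^2)^{p/2}\Big)^{1/p}.$$
This space belongs to $\mathcal L_q$ for all $q\ge p$. Write the $2m+1$ new variables, in order, as $(s,t,s')\in[0,1]^m\times[0,1]\times[0,1]^m$. For $0\le k\le m$, set
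$$F_k=\xi\big((1+\tau r(t))f_k(s),\ 0,\ (1-\tau r(t))f_k(s),\ 0\big),$$
$$F_{m+1+k}=\xi\Big(0,\ \tfrac{1-r(t)}2f_k(s'),\ 0,\ \tfrac{1+r(t)}2f_k(s')\Big).$$

By (6), the four components of $\sum\varepsilon_lF_l$ have norms $\xi(1+\tau,0,1-\tau,1)$ or $\xi(1-\tau,1,1+\tau,0)$, according to the sign of $r(t)$. In both cases the total norm is $\xi\psi(\tau)^{1/p}=1$.

The variable $t$ is integrated out in $\mathbb E_lF_l$ exactly when $l\le m$. Hence the components of $\sum\varepsilon_l\mathbb E_lF_l$ have norms $\xi\rho^n(1,0,1,1)$ or $\xi\rho^n(1,1,1,0)$. The total norm is $\xi\rho^n\psi(0)^{1/p}=\rho^{n+1}$. □

**Theorem 3.4.** *For every $c>1$ there is a Banach lattice $E$ of density $\aleph_1$ such that:*

(i) *$E$ is uniformly convex and uniformly smooth, satisfies (S$_c$), and has cotype $q$ for every $q>2$;*

(ii) *$\Lambda(\nu)>1$ for every equivalent norm $\nu$ on $E$.*

*In particular, no equivalent norm on $E$ satisfies (W) or Opial's condition.*

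*Proof.* Choose exponents $p_l\in(2,1+c]$ decreasing to $2$. Let $Y_l$ be the lattice $Z_n$ of Lemma 3.3 for $p=p_l$, with $n$ so large that $\rho^n\ge l$. Define
$$Y=\Big(\bigoplus_{l\ge1}Y_l\Big)_{\ell_2},\qquad E=L_2^{\omega_1}(Y).$$
Since $Y$ is separable, $E$ has density $\aleph_1$.

(i) We have $E\in\mathcal L_{1+c}$, so Lemma 2.5 gives all the assertions except the one on cotype. Given $q>2$, choose $l_0$ with $p_{l_0}\le q$. The summand of $E$ corresponding to $l<l_0$ is isomorphic to a Hilbert space, and the complementary summand belongs to $\mathcal L_q$. Hence $E$ has cotype $q$.

(ii) Suppose that $\Lambda(\nu)=1$. Fix $l$, and let $f_0,\dots,f_m$ be the functions of Lemma 3.3 with values in $Y_l\subseteq Y$. Consider
$$h(s_1,\dots,s_m,t_0,\dots,t_m)=\sum_{k=0}^mr(t_k)f_k(s)$$
and the sets of variables
$$S_i=\{s_1,\dots,s_i\}\cup\{t_i,\dots,t_m\},\qquad i=0,\dots,m.$$
Order the $s$-variables by increasing index and the $t$-variables by decreasing index. Lemma 3.2(ii) then shows that $S_0,\dots,S_m$ is realizable in $\omega_1$.

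For any step function $g$ of $s$,
$$\mathbb E_{S_i}\big(r(t_k)g\big)=\begin{cases}r(t_k)\,\mathbb E_ig,&i\le k,\\0,&i>k.\end{cases}$$
Since $\prod_{i\le k}(I-\mathbb E_i)=I-\mathbb E_k$, it follows that
$$\prod_{i=0}^m(I-\mathbb E_{S_i})h=h-\sum_{k=0}^mr(t_k)\,\mathbb E_kf_k.$$
By (6), $\|h\|=1$ and the right-hand side has norm at least $l-1$. Lemma 3.1 gives $D(\nu)\ge l-1$. As $l$ is arbitrary, this is impossible.

The last assertion follows from (ii) and Lemma 2.1. □

For the classical spaces we obtain quantitative bounds.

**Theorem 3.5.** *Let $1<p<\infty$.*

(i) *If $n\geq0$ is an integer and $|\Gamma|\ge\aleph_n$, then every equivalent norm $\nu$ on $L_p^\Gamma$ satisfies*
$$D(\nu)\,\Lambda(\nu)^{n+1}\ge C_p^{\,n+1}.$$
*In particular, a norm with (W) has distortion at least $C_p^{\,n+1}$.*

(ii) *If $|\Gamma|=\aleph_0$, this bound is exact: for each $\Lambda_0\in[1,C_p]$, some equivalent norm has $\Lambda(\nu)=\Lambda_0$ and $D(\nu)=C_p/\Lambda_0$.*

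(iii) *If $\mu$ is finite and $L_p(\mu)$ has density at least $\aleph_\omega$, then the minimum of $\Lambda(\nu)$ over all equivalent norms is $C_p$, and the usual norm attains it.*

*Proof.* (i) Apply Lemmas 3.1 and 3.2(i) to $h(t_0,\dots,t_n)=g(t_0)\cdots g(t_n)$, where $g\in L_p[0,1]$. The product of the projections maps $h$ to $(Rg)(t_0)\cdots(Rg)(t_n)$. Therefore
$$\|Rg\|^{n+1}\le D(\nu)\Lambda(\nu)^{n+1}\|g\|^{n+1},$$
and Theorem 2.2 gives the bound.

(ii) We use a weighted form of van Dulst's norm [17]. Let $P_k$ be the conditional expectations onto an increasing sequence of finite $\sigma$-algebras generating the product $\sigma$-algebra. Put
$$\nu(x)=\max\Big\{\|x\|,\ \Lambda_0^{-1}\sup_k\|x-P_kx\|\Big\}.$$
Theorem 2.2 gives $D(\nu)\le C_p/\Lambda_0$. From $(I-P_l)(I-P_k)=I-P_{\max(k,l)}$ we get $\nu(y-P_ky)\le\Lambda_0\nu(y)$ for all $y$.

If $x_n\rightharpoonup0$, then $P_kx_n\to0$ in norm, because $P_k$ has finite rank. Taking $y=x_n+x$, we obtain

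$$\limsup_n\nu(x_n)\le\Lambda_0\limsup_n\nu(x_n+x)+\nu(x-P_kx).\tag{7}$$

Letting $k\to\infty$ gives $\Lambda(\nu)\le\Lambda_0$. By (i) with $n=0$, both estimates are equalities.

(iii) Restriction to a closed subspace increases neither $D$ nor $\Lambda$. So Theorem 2.3 and (i) give $\Lambda(\nu)\ge C_pD(\nu)^{-1/(n+1)}$ for every $n$. Hence $\Lambda(\nu)\ge C_p$.

For the usual norm, Theorem 2.2 yields (7) with $\Lambda_0=C_p$ and with any finite-rank conditional expectation in place of $P_k$. The last term can be made arbitrarily small. Thus $\Lambda(\|\cdot\|)\le C_p$. □

**Remark 3.1.**

(i) Theorem 3.4 is sharp in three respects. Conclusion (ii) is impossible for a separable space, by [17]. It is impossible when $c=1$, since (S$_1$) implies the parallelogram law. It is also impossible with cotype 2, since (S$_c$) implies type 2 and Theorem 2.4(i) then applies.

(ii) Reich's strong convergence theorem for resolvents [15] holds in every uniformly smooth space, and so in $E$. Arguments based on uniform smoothness therefore cover uniformly convex spaces with (S$_c$) that no renorming brings within the hypotheses of [10] or [18].

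(iii) A space with an unconditional basis of any cardinality has an equivalent norm in which all coordinate projections are contractive. The argument for (7) gives $\Lambda=1$ for that norm. Thus Theorem 3.5(iii) strengthens the theorem of Enflo and Rosenthal [3] that, for $p\ne2$, these spaces $L_p(\mu)$ do not embed in a space with an unconditional basis. Their theorem is the closest precedent for the role of $\aleph_\omega$ here.

(iv) For $p\neq2$ and $\aleph_1\le|\Gamma|<\aleph_\omega$, our results bound the distortion of a norm on $L_p^\Gamma$ with $\Lambda=1$. They do not decide whether such a norm exists.

For large $\Gamma$, the vector-valued case has a complete answer.

**Corollary 3.6.** *Let $1<p<\infty$, $|\Gamma|\ge\aleph_\omega$ and $Y\ne\{0\}$. The following are equivalent:*

(a) *$L_p^\Gamma(Y)$ has an equivalent norm with (W);*

(b) *$L_p^\Gamma(Y)$ has an equivalent norm $\nu$ with $\Lambda(\nu)=1$;*

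(c) *$p=2$ and $Y$ is isomorphic to a Hilbert space.*

*Proof.* Hilbert norms satisfy (W), so only (b)⇒(c) needs proof. The space contains $L_p^\Gamma$, so $p=2$ by Theorem 3.5(iii). Put $D=D(\nu)$.

Identify the group $G=\{-1,1\}^k$ with the dyadic intervals of length $2^{-k}$. Expand a function $F:G\to Y$ in characters as $F=\sum_wwy_w$. Given characters $w_0,\dots,w_n$, define on $G^{n+1}$
$$h(t_0,\dots,t_n)=F(t_0\cdots t_n)\prod_iw_i(t_i)=\sum_wy_w\prod_i(ww_i)(t_i).$$
Then $\|h\|=\|F\|$. Centring $h$ in each variable removes exactly the terms with $w\in\{w_0,\dots,w_n\}$. Lemmas 3.1 and 3.2(i) therefore give
$$\Big\|\sum_{w\notin\{w_0,\dots,w_n\}}wy_w\Big\|\le D\|F\|.$$

It is known that such unconditionality characterizes Hilbert space (cf. [2]), and we recall the argument. Every change of signs of the $y_w$ is an involution of norm at most $2D$. Averaging over the signs yields

$$(2D)^{-2}\,\mathbb E\Big\|\sum_w\varepsilon_wy_w\Big\|^2\le\frac1{|G|}\sum_{t\in G}\|F(t)\|^2\le(2D)^2\,\mathbb E\Big\|\sum_w\varepsilon_wy_w\Big\|^2.\tag{8}$$

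The matrix $(|G|^{-1/2}w(t))_{w,t}$ is orthogonal, so

$$\mathbb E\Big\|\sum_w\gamma_wy_w\Big\|^2=\frac1{|G|}\,\mathbb E\Big\|\sum_t\gamma_tF(t)\Big\|^2.\tag{9}$$

In any Banach space, $\mathbb E\|\sum\varepsilon_wy_w\|^2\le\frac\pi2\mathbb E\|\sum\gamma_wy_w\|^2$. Since $k$ and $F$ are arbitrary, the right half of (8), with (9), verifies the hypothesis of Theorem 2.4(ii). So $Y$ has cotype 2, and its Gaussian and Rademacher averages are equivalent. The left half of (8), with (9), now shows that $Y$ has type 2. Theorem 2.4(i) completes the proof. □

## 4. Applications

In [10, Theorem 4.4], a scheme of type (2) is applied to an integro-differential equation in
$$W=L_p(0,T;L_p(\Omega)),\qquad2\le p<\infty,$$
where $\Omega$ is a bounded Euclidean domain. There $f$ is an arbitrary contraction of $W$, and $j_p$ is assumed to be weakly sequentially continuous at zero.

The space $W$ is an $L_p$-space over a separable atomless finite measure. It is therefore lattice isometric to $L_p[0,1]$, to $L_p^{\mathbb N}$ and to each $L_p^{\mathbb N}(\ell_p^d)$. By Lemma 2.1 and Theorem 3.5(i), the continuity assumption fails for the usual norm when $p>2$. We now show that renorming cannot restore it for general data.

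For $2<p<\infty$, define
$$\lambda_p=\sup\|R\epsilon_mR\epsilon_{m-1}\cdots R\epsilon_1\mathbf 1\|_p^{1/m}.$$
The supremum runs over $m\ge1$ and over step functions $\epsilon_i:[0,1]\to\{-1,1\}$, which act by multiplication. The next lemma is related to Randrianantoanina's isometric results on contractive projections of finite codimension in atomless function spaces [14].

**Lemma 4.1.** *Let $2<p<\infty$.*

(i) *We have $1<\lambda_p\le C_p$, and $\lambda_p\to2$ as $p\to\infty$.*

(ii) *Let $\nu$ be an equivalent norm on $L_p^{\mathbb N}$ with $\Lambda(\nu)=1$. If $\nu(\epsilon u)\le\lambda\nu(u)$ for all $u$ and all measurable $\{-1,1\}$-valued $\epsilon$, then $\lambda\ge\lambda_p$.*

*Proof.* (i) The upper bound follows from $\|R\|=C_p$.

The function $\frac12(1+x+y-xy)$ takes only the values $\pm1$ on $\{-1,1\}^2$. Let $\beta$ be the product of $k$ independent copies of it, viewed as a step function on $[0,1]$. All $4^k$ Walsh coefficients of $\beta$ equal $\pm2^{-k}$. Their sum is $1$, so at least half are positive.

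Let $w_1,\dots,w_m$ be the characters with negative coefficients. The operator $wRw$ deletes the coefficient of $w$. Hence
$$g=(w_mRw_m)\cdots(w_1Rw_1)\beta$$
is at least $2^{k-1}$ on the interval of length $4^{-k}$ where all these $4^k$ characters equal $1$. So $\|g\|_p\ge2^{k(1-2/p)-1}$, which exceeds $1$ for large $k$. Since
$$|g|=|R(w_mw_{m-1})\cdots R(w_2w_1)R(w_1\beta)\mathbf 1|,$$
we conclude that $\lambda_p>1$.

If $\epsilon$ equals $1$ on $[0,2^{-k})$ and $-1$ elsewhere, then
$$\lambda_p\ge\|R\epsilon\|_p\ge2(1-2^{-k})2^{-k/p}.$$
Letting $p\to\infty$ and then $k\to\infty$ gives the limit.

(ii) Let $a=\inf_{u\ne0}\nu(u)/\|u\|$. Fix a nonzero step function $u$ of finitely many coordinates. For a step function $g$ on $[0,1]$, put
$$N(g)=\limsup_n\nu\big(u\cdot g(\omega_n)\big).$$
Then $N(\mathbf 1)=\nu(u)$ and $N(\epsilon g)\le\lambda N(g)$. By independence, $N(g)\ge a\|u\|\|g\|_p$.

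As in Lemma 3.1, $u\cdot(Rg)(\omega_n)\rightharpoonup0$. This sequence differs from $u\cdot g(\omega_n)$ by the fixed vector $(\int g)u$, so (1) gives $N(Rg)\le N(g)$. Combining these facts,
$$a\|u\|\,\|R\epsilon_m\cdots R\epsilon_1\mathbf 1\|_p\le\lambda^m\nu(u).$$
Such functions $u$ are dense, so $\nu(u)/\|u\|$ can be taken arbitrarily close to $a$. It follows that $\lambda\ge\lambda_p$. □

**Theorem 4.2.** *Let $2<p<\infty$. Let $\mathcal N$ be the set of equivalent norms $\nu$ on $W$ with $\Lambda(\nu)=1$; it includes every equivalent norm with (W).*

(i) *If $1/\lambda_p<\kappa<1$, then the $\kappa$-contraction $f(u)=\kappa|u|$ of $W$ is nonexpansive for no $\nu\in\mathcal N$. In particular, it is a Meir-Keeler contraction for no such norm.*

(ii) *There is $\nu\in\mathcal N$ for which every $\kappa$-contraction of $W$ with $\kappa<1/C_p$ remains a contraction. The bounds $1/\lambda_p$ and $1/C_p$ both tend to $\frac12$ as $p\to\infty$.*

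(iii) *There is an inverse strongly accretive operator $B:W\to W$, with $B0=0$, which is accretive for no $\nu\in\mathcal N$.*

*Proof.* (i) Suppose that $f$ is nonexpansive for some $\nu\in\mathcal N$. Let $\epsilon$ be a measurable sign function and let $h$ be bounded. For small $t>0$,
$$f(\epsilon+th)-f(\epsilon)=\kappa t\epsilon h.$$
Thus $\nu(\epsilon h)\le\kappa^{-1}\nu(h)$, and by density this holds for all $h$. Lemma 4.1 gives $\kappa^{-1}\ge\lambda_p$, a contradiction. The second assertion holds because Meir-Keeler contractions are nonexpansive.

(ii) Take the norm of Theorem 3.5(ii) with $\Lambda_0=1$. Its distortion is $C_p$. The limits follow from Lemma 4.1(i) and $C_p\le2$.

(iii) Choose $d\ge5$ so large that $\theta=2\pi/d$ satisfies $e^{\pi\tan\theta}<\lambda_p$. Put $\kappa=\cos\theta\in(0,1)$, and identify $W$ with $L_p^{\mathbb N}(\ell_p^d)$. Let $U$ be the cyclic shift $(Uz)_l=z_{l+1}$ of $\ell_p^d$, and let
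$$\chi(z)=\max\{1-\|z\|,0\}\,z,\qquad z\in\ell_p^d.$$
For $\|y\|\le\|z\|\le1$,
$$\|\chi(z)-\chi(y)\|\le(1-\|z\|)\|z-y\|+(\|z\|-\|y\|)\|y\|\le\|z-y\|.$$
Fix $z_0$ with $\|z_0\|=3$, and define
$$F(z)=U\chi(z)+\kappa\chi(z-z_0).$$
This map is nonexpansive on each of two disjoint closed balls and vanishes outside their interiors. Subdividing line segments shows that it is nonexpansive on all of $\ell_p^d$. Moreover, $F(0)=0$, $F'(0)=U$ and $F'(z_0)=\kappa I$.

Set $(Bu)(\omega)=u(\omega)-\kappa F(u(\omega))$. Then $B0=0$, and in the usual norm
$$\langle Bu-Bu',j(u-u')\rangle\ge(1-\kappa)\|u-u'\|^2\ge\frac{1-\kappa}4\|Bu-Bu'\|^2.$$
So $B$ is inverse strongly accretive.

Suppose that $B$ is accretive for some $\nu\in\mathcal N$. Then

$$\nu(u-u')\le\nu\big(u-u'+s(Bu-Bu')\big)\qquad\text{for all }u,u'\in W,\ s>0.\tag{10}$$

Fix a measurable sign function $\epsilon$, and let $u_0=z_0\mathbf 1_{\{\epsilon=1\}}$. Let $Q$ be the operator on $W$ that acts pointwise as $U$ on $\{\epsilon=-1\}$ and as $\kappa I$ on $\{\epsilon=1\}$. Put $L=I-\kappa Q$. For bounded $h$,
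$$\tau^{-1}\big(B(u_0+\tau h)-Bu_0\big)\to Lh\qquad\text{uniformly as }\tau\to0.$$
By (10) and density, $\nu(h)\le\nu(h+sLh)$ for all $h\in W$ and $s>0$. Hence $e^{-tL}=\lim_n(I+tL/n)^{-n}$ has $\nu$-norm at most $1$ for every $t\ge0$.

The vector $v=(\cos l\theta)_{l=1}^d$ is the real part of an eigenvector of $U$ with eigenvalue $e^{i\theta}$. With $t_0=\pi/\sin\theta$, this gives $e^{t_0U}v=-e^{\kappa t_0}v$. Consequently, for scalar $g\in L_p^{\mathbb N}$,
$$e^{-(t_0/\kappa)L}(gv)=e^{-t_0/\kappa}e^{t_0Q}(gv)=e^{-t_0(1/\kappa-\kappa)}\,\epsilon gv=e^{-\pi\tan\theta}\,\epsilon gv.$$
The formula $\nu_0(g)=\nu(gv)$ defines an equivalent norm on $L_p^{\mathbb N}$ with $\Lambda(\nu_0)=1$. We have shown that $\nu_0(\epsilon g)\le e^{\pi\tan\theta}\nu_0(g)$ for all $\epsilon$ and $g$. This contradicts Lemma 4.1(ii) and the choice of $d$. □

## References

[1] A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier* **20** (1970), no. 2, 335–402.

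[2] M. Defant, M. Junge, Unconditional orthonormal systems, *Math. Nachr.* **158** (1992), 233–240.

[3] P. Enflo, H.P. Rosenthal, Some results concerning $L^p(\mu)$-spaces, *J. Funct. Anal.* **14** (1973), 325–348.

[4] C. Franchetti, The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant, *Boll. Unione Mat. Ital. B (7)* **4** (1990), 803–821.

[5] J.-P. Gossez, E. Lami Dozo, Some geometric properties related to the fixed point theory for nonexpansive mappings, *Pacific J. Math.* **40** (1972), 565–573.

[6] K. Kuratowski, Sur une caractérisation des alephs, *Fund. Math.* **38** (1951), 14–17.

[7] S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, *Studia Math.* **44** (1972), 583–595.

[8] D. Maharam, On homogeneous measure algebras, *Proc. Nat. Acad. Sci. U.S.A.* **28** (1942), 108–111.

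[9] B. Maurey, G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, *Studia Math.* **58** (1976), 45–90.

[10] C.C. Okeke, F.U. Ogbuisi, O.T. Mewomo, Strong convergence result for Meir-Keeler contractions and a countable family of accretive operators in Banach spaces with applications, *Ann. Univ. Craiova Math. Comput. Sci. Ser.* **46** (2019), no. 2, 236–253.

[11] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[12] J.R. Partington, Subspaces of certain Banach sequence spaces, *Bull. London Math. Soc.* **13** (1981), 162–166.

[13] Y. Qiu, On the UMD constants for a class of iterated $L_p(L_q)$ spaces, *J. Funct. Anal.* **263** (2012), 2409–2429; arXiv:1112.0739.

[14] B. Randrianantoanina, Contractive projections in nonatomic function spaces, *Proc. Amer. Math. Soc.* **123** (1995), 1747–1750.

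[15] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.* **75** (1980), 287–292.

[16] E. Shargorodsky, T. Sharia, Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces, *Math. Nachr.* **296** (2023), 368–381; arXiv:2008.06925.

[17] D. van Dulst, Equivalent norms and the fixed point property for nonexpansive mappings, *J. London Math. Soc. (2)* **25** (1982), 139–144.

[18] L. Wei, L. Duan, A new iterative algorithm for the sum of two different types of finitely many accretive operators in Banach spaces and its connection with capillarity equation, *Fixed Point Theory Appl.* **2015** (2015), 25.
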